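# Limits of Spectral Pruning for Recurrent Neural Networks: A Sharp Hierarchy in the Output Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral pruning compresses a recurrent neural network (RNN) to a width governed by the time mean of its hidden-state covariance matrices. However, this mean can have rank $kT$ even when the covariance at each of the $T$ time steps has rank $k$. We determine how much of the factor $T$ any compression method can remove from a ReLU RNN. The answer depends on how late the output may be delivered. When the input and output dimensions are at most $d$, with $d\ge 8k$, the worst-case width for lossless compression is exactly $kT$ without delay. It is $\Theta(\min\{kT,d\sqrt{kT}\})$ with a delay of one step, and $\Theta(\min\{kT,\sqrt{dkT}\})$ with any fixed delay of two or more steps. We also determine the optimal order for every sufficiently small inverse-polynomial error. The lower bounds hold against all ReLU RNNs with arbitrary real weights, so they cover fine-tuning and distillation as well as pruning.

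## 1 Introduction

An RNN applies the same weights at every time step, so a compressed RNN must serve all time steps with one set of nodes. A feedforward network has no such constraint. Spectral pruning [2] compresses each of its layers to the degrees of freedom of that layer's covariance matrix.

Furuya et al. [1] extended spectral pruning to RNNs by replacing the layerwise covariance with the time mean $\widehat\Sigma=\frac1T\sum_t\widehat\Sigma_t$. This replacement can be expensive. If the hidden states at time $t$ lie in a $k$-dimensional subspace that moves with $t$, then the unrolled network can be pruned to $k$ nodes per layer, whereas $\widehat\Sigma$ may have rank $kT$. It is natural to ask whether the factor $T$ is caused by the method or by the recurrent architecture.

In this paper, we answer this question for ReLU networks. The compressed RNN reads one input and produces one output per step, but its output for time $t$ may appear at time $t+\ell$. For example, when $d=8k$ and $T\ge k$, the optimal widths for lossless compression are as follows.

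| Delay | $\ell=0$ | $\ell=1$ | fixed $\ell\ge2$ |
|---|---|---|---|
| Optimal width | $kT$ | $\Theta(k^{3/2}\sqrt T)$ | $\Theta(k\sqrt T)$ |

Our contributions are as follows:

- Without delay, which is the setting of [1], the factor $T$ is unavoidable. In the worst case, no method saves even one node over spectral pruning (Theorem 4.4).
- With a delay of one or two steps, an explicit algorithm reduces the dependence on $T$ to $\sqrt T$. Its error is controlled by the spectra of the individual matrices $\widehat\Sigma_t$ (Theorem 4.1).
- We prove matching lower bounds for every fixed delay (Theorem 4.4). The bound for delay one exceeds the parameter-counting bound by a factor of up to $\sqrt d$.

## 2 Related Works

The closest work is [1]. Its Theorem 4.8 requires width of order $\widehat N(\lambda)\log\widehat N(\lambda)$, where $\widehat N(\lambda)=\mathrm{Tr}[\widehat\Sigma(\widehat\Sigma+\lambda I)^{-1}]$, and it gives no lower bound. Subspace reduction of recurrent networks has also been studied recently in [3].

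Our upper bounds convert a time-varying network into one with shared weights. Bai et al. [4, Theorem 3] do this with width equal to the sum of the layer widths. Hutter et al. [5] realize periodically time-varying linear systems by ReLU RNNs whose size is proportional to the period, and we borrow their device of gating by a cyclic counter. In our setting, both constructions have width linear in $T$. Square-root savings are known for memorizing finite data sets [6] and for simulating finite automata [7]. Tradeoffs between parameters and computation in looped networks are studied in [8]. We use the delay model of Turek et al. [9], who showed that a stacked RNN is a delayed single-layer RNN. To our knowledge, the optimal width as a function of the delay has not been determined before.

Several of our tools are standard. We use spectral sparsification [10, 11] and the storage of a bit sequence in one real weight [12]. We count linear pieces along lines [13], and count sign patterns by Warren's theorem [14], as in VC-dimension bounds [15]. The idea that the kinks of a ReLU network reveal its weights appears in [16].

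## 3 Compression Algorithm

Let $\sigma(a)=\max\{a,0\}$. The trained RNN $\widehat f$ has $m$ hidden nodes and is given by
$$\widehat h_t=\sigma(\widehat W^h\widehat h_{t-1}+\widehat W^ix_t+\widehat b^{hi}),\qquad \widehat f_t=\widehat W^o\widehat h_t+\widehat b^o,\qquad \widehat h_0=0 .$$
Its input and output dimensions are at most $d$. The data consist of $n$ input sequences of length $T$. We write $\mathbb E_n$ for the mean over the data, $\|a\|_n^2=\mathbb E_n\|a\|_2^2$, and $[N]=\{1,\dots,N\}$. Set
$$\widehat\Sigma_t=\mathbb E_n\,\widehat h_t\widehat h_t^\top,\qquad \varepsilon_k^2=\frac1T\sum_{t=1}^T\sum_{j>k}\mu_j(\widehat\Sigma_t),$$
where $\mu_j$ is the $j$-th largest eigenvalue.

A *compressed RNN* $f^\sharp$ is any RNN of the same form, with the same input and output dimensions and any width $s\ge1$. To run it with delay $\ell$, we append $\ell$ zero inputs to each sequence. Its error is
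$$E_\ell(f^\sharp)=\Big(\frac1T\sum_{t=1}^T\big\|\widehat f_t-f^\sharp_{t+\ell}\big\|_n^2\Big)^{1/2}.$$
Thus $E_0$ is the error $\|\widehat f-f^\sharp\|_{n,T}$ of [1].

**(i) Stepwise pruning.** We may assume $k\le m$. Let the columns of $U_t$ be $k$ leading orthonormal eigenvectors of $\widehat\Sigma_t$, and let $\delta_t=(I-U_tU_t^\top)\widehat h_t$. Set $U_0=0$ and $\delta_0=0$.

Appendix A constructs matrices $R_t\in\mathbb R^{r\times m}$ with $r=O(k)$. Each row is a nonnegative multiple of a coordinate vector, and
$$\begin{gathered}U_t^\top R_t^\top R_tU_t\succeq I,\qquad \|R_t\widehat W^hU_{t-1}\|_{op}\le\sqrt2\|\widehat W^h\|_{op},\qquad \|R_t\delta_t\|_n\le\sqrt2\|\delta_t\|_n,\\ \|R_t\widehat W^h\delta_{t-1}\|_n\le\sqrt2\|\widehat W^h\delta_{t-1}\|_n,\qquad \|R_t[\widehat W^i,\widehat b^{hi}]\|_F\le\sqrt2\|[\widehat W^i,\widehat b^{hi}]\|_F .\end{gathered}\tag{3.1}$$
Define reconstruction matrices $K_t=U_t(R_tU_t)^\dagger$ and $K_0=0$, and put
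$$A_t=R_t\widehat W^hK_{t-1},\qquad B_t=R_t[\widehat W^i,\widehat b^{hi}],\qquad C_t=\widehat W^oK_t .$$
With $\bar x_t=(x_t,1)$ and $z_0=0$, we obtain a time-varying RNN of width $r$:
$$a_t=A_tz_{t-1}+B_t\bar x_t,\qquad z_t=\sigma(a_t),\qquad y_t=C_tz_t+\widehat b^o .\tag{3.2}$$

**(ii) Banks.** A *bank of period $p$* consists of $p$ equally sized blocks of nodes. At step $\tau$, block $\tau \bmod p$ is open and all other blocks are forced to zero. The value of the open block is the *content* of the bank.

If two banks have coprime periods $p$ and $q$, then $pq$ consecutive steps use $pq$ different pairs of blocks. A fixed weight matrix between the banks can therefore apply a different linear map at each of these steps.

**(iii) Compressed RNNs.** We use four banks $\mathsf X,\mathsf Z,\mathsf Z',\mathsf Y$. Their periods are the smallest powers of $2,3,5,7$, respectively, with nonnegative exponents, that reach the thresholds in the table. Here $T'=T+2$ and $\bar d=r+d$.

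| Bank | Content | Reads from | Threshold, $\ell=1$ | Threshold, $\ell=2$ |
|---|---|---|---|---|
| $\mathsf X$ | $\sigma(\pm\bar x_t)$ at step $t$ | input | $\sqrt{rT'}$ | $\sqrt{rT'/\bar d}$ |
| $\mathsf Z$ | $z_t$ at step $t+1$ | $\mathsf X,\mathsf Z'$ | $\sqrt{rT'}$ | $\sqrt{\bar dT'/r}$ |
| $\mathsf Z'$ | $z_t$ at step $t+1$ | $\mathsf X,\mathsf Z$ | $\sqrt{rT'}$ | $\sqrt{\bar dT'/r}$ |
| $\mathsf Y$, $\ell=1$ | all $\sigma(\pm(C_t)_{ij})\,z_{t,j}$ at step $t+1$ | $\mathsf X,\mathsf Z$ | $\sqrt{T'/r}$ | n/a |
| $\mathsf Y$, $\ell=2$ | $\sigma(\pm C_tz_t)$ at step $t+2$ | $\mathsf Z$ | n/a | $\sqrt{rT'/\bar d}$ |

> **Algorithm 1.** *Input:* the data, $\widehat f$, a rank $k$, and a delay $\ell\in\{1,2\}$.
> 1. Compute $U_t$ and $R_t$ for every $t$, and form the network (3.2).
> 2. Build the four banks and store each step's linear maps in the pairs of blocks used at that step.
> 3. Return the RNN that reads $y_t$ from $\mathsf Y$ at step $t+\ell$.

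**Remark 3.1.** Steps (ii) and (iii) apply to any system of the form (3.2). In particular, a ReLU network of depth $T$ whose layers all have width at most $r$ is computed exactly, on bounded inputs, by $T+2$ steps of a weight-tied network of width $O(r\sqrt T)$. The width in [4] is of order $rT$.

## 4 Width Bounds for Compressed RNNs

### 4.1 Upper bounds

**Theorem 4.1.** *Let $\widehat f$ be any ReLU RNN, and let $\gamma=\sqrt2\|\widehat W^h\|_{op}$. Algorithm 1 returns an RNN with*
$$E_\ell(f^\sharp)\le3\|\widehat W^o\|_{op}\,\varepsilon_k\sum_{j=0}^{T-1}\gamma^j .$$
*Its width is $O\big(kd+(k+d)\sqrt{kT}\big)$ for $\ell=1$, and $O\big(d+\sqrt{k(k+d)T}\big)$ for $\ell=2$.*

The proof is in Appendix A. If every $\widehat\Sigma_t$ has rank at most $k$, the compression is lossless, whatever the norms of the weights. More generally, suppose that every $\widehat\Sigma_t$ has at most $N$ degrees of freedom at level $\lambda$. Then at most $2N$ of its eigenvalues exceed $\lambda$, and the others sum to at most $2\lambda N$. Hence $k=\lceil2N\rceil$ gives $\varepsilon_k^2\le2\lambda N$.

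To state optimality, we fix a class of networks and a scale for the error.

**Assumption 4.2.** **(i)** $\operatorname{rank}\widehat\Sigma_t\le k$ for all $t$. **(ii)** $\|x_t\|_2\le1$ on the data, $\|\widehat W^h\|_{op}\le\frac12$, and $\|\widehat W^i\|_{op},\|\widehat W^o\|_{op},\|\widehat b^{hi}\|_2\le1$.

**Proposition 4.3.** *Let Assumption 4.2 hold, with $d\ge k$ and $0<\eta\le\frac12$. There is an RNN of width $O(kd\log(d/\eta))$ with $E_1(f^\sharp)\le\eta$.*

The proof is in Appendix B. It uses some weights with order $T$ digits.

### 4.2 Lower bounds for general compressed RNNs

Let $m_\ell(k,d,T,\eta)$ be the least $s$ such that every trained RNN and data set satisfying Assumption 4.2 admit a compressed RNN of width $s$ with $E_\ell\le\eta$. The original width $m$ and the sample size $n$ are unrestricted. We write $\asymp$ for equality up to factors depending only on $\ell$, and set $\log(1/0)=\infty$.

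**Theorem 4.4.** *For every $\ell\ge0$ there is a constant $\kappa_\ell$ such that, for all $k,T\ge1$, $d\ge8k$ and $0\le\eta\le(dT)^{-\kappa_\ell}$,*
$$\begin{aligned}m_0(k,d,T,\eta)&=kT,\\ m_1(k,d,T,\eta)&\asymp\min\big\{kT,\ d\sqrt{kT},\ kd\log(1/\eta)\big\},\\ m_\ell(k,d,T,\eta)&\asymp\min\big\{kT,\ \sqrt{dkT},\ kd\log(1/\eta)\big\}\qquad(\ell\ge2).\end{aligned}$$

In particular, the approximation bound of [1] becomes false if $\widehat N(\lambda)$ is replaced by the largest degrees of freedom of an individual $\widehat\Sigma_t$. That quantity stays at most $k$ as $\lambda\to0$, while every RNN with fewer than $kT$ nodes keeps a positive error that does not depend on $\lambda$.

The hard example has $k$ kinks at each time step. Each kink has a random input direction $b$ and a random output direction $c$. The example has $\widehat W^h=0$, with time entering through the input, and it satisfies the norm bounds even in the Frobenius norm used in [1]. The idea of the proof is as follows.

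- Without delay, each kink needs its own row of the input matrix.
- With delay one, a kink can be produced one step later. The readout is fixed, however, so order $d$ nodes must switch together to produce the direction $c$. Each of these nodes must separately encode the $d$ numbers in $b$. A kink therefore costs order $d^2$ weights.
- With delay two, the directions $b$ and $c$ can be stored separately, and a kink costs only order $d$ weights.

The full proof is in Appendix C. When $d$ is small, the recurrent weights of the trained network give the lower bound instead.

**Proposition 4.5.** *There is an absolute constant $c>0$ such that $m_\ell(k,3,T,0)\ge ck\sqrt T$ for all $k\ge3$, $T\ge2k$ and $\ell\ge0$.*

The proof is in Appendix D. Together with Theorems 4.1 and 4.4, it gives
$$m_\ell(k,d,T,0)\asymp\min\big\{kT,\sqrt{k(k+d)T}\big\}\qquad(\ell\ge2,\ \ k,d\ge3,\ \ T\ge2k).$$

## Future Work

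Theorem 4.4 concerns errors below a fixed power of $1/(dT)$, and we have not optimized that power. The hierarchy at constant relative error remains open. So do the case of delay one when $d$ is much smaller than $k$, and the extension to smooth or gated architectures.

# Appendix

## A Proof of Theorem 4.1

We use the following result.

**Theorem A.1** ([11, Theorem 3]). *Let $M_1,\dots,M_m$ be positive semidefinite $N\times N$ matrices with sum $M$. One can compute $\pi\in[0,\infty)^m$ with $O(N)$ nonzero entries such that $M\preceq\sum_j\pi_jM_j\preceq2M$.*

**Construction of $R_t$.** Let $u_j^\top$, $v_j^\top$ and $w_j^\top$ be the $j$-th rows of $U_t$, $\widehat W^hU_{t-1}$ and $[\widehat W^i,\widehat b^{hi}]$. Apply Theorem A.1, with $N=2k+3$, to
$$M_j=u_ju_j^\top\oplus v_jv_j^\top\oplus\operatorname{diag}\big(\mathbb E_n\delta_{t,j}^2,\ \mathbb E_n(\widehat W^h\delta_{t-1})_j^2,\ \|w_j\|_2^2\big).$$
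Let $R_t$ consist of the nonzero rows of $\operatorname{diag}(\sqrt{\pi_j})$, padded with zero rows to a common height $r=O(k)$. The five diagonal blocks give the five inequalities in (3.1).

**Error of (3.2).** By (3.1), we have $K_tR_tU_t=U_t$, $\|K_t\|_{op}\le1$ and $\|A_t\|_{op}\le\gamma$. Put $\Delta_t=z_t-R_t\widehat h_t$. Since $R_t\sigma(\cdot)=\sigma(R_t\,\cdot)$, we have
$$R_t\widehat h_t=\sigma(R_t\widehat W^h\widehat h_{t-1}+B_t\bar x_t).$$
Thus $\Delta_1=0$. For $t\ge2$,
$$A_tz_{t-1}-R_t\widehat W^h\widehat h_{t-1}=A_t\Delta_{t-1}+A_tR_{t-1}\delta_{t-1}-R_t\widehat W^h\delta_{t-1}.$$
As $\sigma$ is 1-Lipschitz, it follows that
$$\|\Delta_t\|_n\le\gamma\|\Delta_{t-1}\|_n+(1+\sqrt2)\gamma\|\delta_{t-1}\|_n .$$
Moreover, $y_t-\widehat f_t=\widehat W^o(K_t\Delta_t+K_tR_t\delta_t-\delta_t)$. Hence
$$\|y_t-\widehat f_t\|_n\le(1+\sqrt2)\|\widehat W^o\|_{op}\sum_{j=0}^{t-1}\gamma^j\|\delta_{t-j}\|_n .$$
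Since $\frac1T\sum_t\|\delta_t\|_n^2=\varepsilon_k^2$, Young's convolution inequality gives the stated error bound for $y$. It remains to show that the banks reproduce $y$ exactly.

**Initial states.** A nonzero initial state $h_0$ costs one extra node. Indeed, add a node $\nu$ with $\nu_0=0$ and $\nu_\tau=1$ for $\tau\ge1$, and add $(1-\nu_{\tau-1})W^hh_0$ to the preactivations of the other nodes.

**Gates.** For a bank of period $p$, use a cyclic shift on $p$ nodes whose state $\chi$ at step $\tau-1$ is the indicator of $\tau\bmod p$. Add $-M(1-\chi_j)$ to every preactivation in block $j$. Here $M$ exceeds all ungated preactivations along the intended trajectories, and it is finite for any bounded set of inputs. By induction on $\tau$, closed blocks vanish and open blocks are unaffected.

**Weights.** Suppose that a bank of period $q$ reads from a bank of period $p$. In every case in the table, $p$ and $q$ are coprime and $pq\ge T'$. The pairs
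$$(\tau\bmod q,\ (\tau-1)\bmod p),\qquad \tau\in[T'],$$
are therefore distinct. So the linear map from the content of the source at step $\tau-1$ to the preactivation of the open target block can be prescribed separately for each $\tau$. Unused maps are set to zero.

Give every block of $\mathsf X$ the preactivation $(\bar x_\tau,-\bar x_\tau)$. At step 1, the banks $\mathsf Z$ and $\mathsf Z'$ contain $z_0=0$. If they contain $z_{t-1}$ at step $t$, then $a_t$ is a linear function of the contents of $\mathsf X$ and either one of them. Hence both can contain $z_t$ at step $t+1$.

For $\ell=1$, give the open block of $\mathsf Y$ the preactivations $\sigma(\pm(C_t)_{ij})\,a_{t,j}$ at step $t+1$. For $\ell=2$, give it the preactivations $\pm C_tz_t$ at step $t+2$. In both cases, each coordinate of $C_tz_t$ is a signed sum of nodes of $\mathsf Y$, taken over all blocks, with signs independent of $t$. Thus $f^\sharp_{t+\ell}=y_t$.

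**Width.** Each period is at most one plus seven times its threshold. The total width is
$$O\big(\bar d\sqrt{rT}+rd(1+\sqrt{T/r})\big)\quad(\ell=1),\qquad O\Big(\bar d\big(1+\sqrt{rT/\bar d}\big)+r\sqrt{\bar dT/r}\Big)\quad(\ell=2).$$
Since $r=O(k)$, these are the stated bounds. ∎

## B Proof of Proposition 4.3

Under Assumption 4.2, the network (3.2) agrees with $\widehat f$ on the data. It satisfies $\|A_t\|_{op}\le2^{-1/2}$, $\|B_t\|_F\le2\sqrt d$ and $\|C_t\|_{op}\le1$. Hence $\|z_t\|_2\le10\sqrt d$.

**Rounding.** Truncate the binary expansions of all entries so that each matrix changes by at most $\zeta=\eta/(60\sqrt d)$ in operator norm. Mark the resulting system by tildes. Then $\|\widetilde A_t\|_{op}\le3/4$, and
$$\|\widetilde z_t-z_t\|_2\le\tfrac34\|\widetilde z_{t-1}-z_{t-1}\|_2+12\zeta\sqrt d .$$
This gives $\|\widetilde z_t-z_t\|_2\le48\zeta\sqrt d$ and $\|\widetilde y_t-y_t\|_2\le60\zeta\sqrt d=\eta$.

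Every rounded entry has the form $\sum_{\omega\in\Omega}\omega\beta_\omega$ with $\beta_\omega\in\{0,1\}$. Here $\Omega$ is a fixed set of $O(\log(d/\eta))$ signed powers of two.

**Generating bits.** Given a finite bit sequence $(\beta_\tau)$, extend it by zeros and put $\vartheta_\tau=\sum_{j\ge0}3^{-j}\beta_{\tau+j}$. Then $\vartheta_\tau\le1/2$ if $\beta_\tau=0$, and $\vartheta_\tau\ge1$ otherwise. Therefore
$$\beta_\tau=\sigma(2\vartheta_\tau-1)-\sigma(2\vartheta_\tau-2),\qquad \vartheta_{\tau+1}=3(\vartheta_\tau-\beta_\tau).$$
Three recurrent nodes can thus hold $\sigma(\vartheta_\tau)$, $\sigma(2\vartheta_\tau-1)$ and $\sigma(2\vartheta_\tau-2)$ at step $\tau-1$. Another node can then compute $\beta_\tau\sigma(a)=\sigma(a-M(1-\beta_\tau))$ at step $\tau$, for any preactivation $a\le M$.

**The network.** We use two families of such gated nodes.

1. For each matrix position $(i,j)$ and each $\omega$, two nodes hold $\beta\,\sigma(\pm\bar x_{t,j})$ at step $t$, where $\beta$ is the $\omega$-digit of $(\widetilde B_t)_{ij}$.
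2. For each $(i,j)$ and each $\omega$, one node holds $\beta\,\sigma(\widetilde a_{t,j})$ at step $t+1$, where $\beta$ is the $\omega$-digit of $(\widetilde A_{t+1})_{ij}$ and $\widetilde A_{T+1}=0$. We do the same for $\widetilde C_t$. These nodes are closed at step 1.

By induction, $\widetilde a_t=\widetilde A_t\widetilde z_{t-1}+\widetilde B_t\bar x_t$ is a fixed linear function of the state at step $t$, as the second family requires. Likewise, $\widetilde C_t\widetilde z_t$ is a fixed linear function of the state at step $t+1$. The width is $O(r\bar d|\Omega|)=O(kd\log(d/\eta))$. ∎

## C Proof of Theorem 4.4

### C.1 Upper bounds

Since $\operatorname{rank}\widehat\Sigma\le kT$, at most $kT$ coordinates determine all hidden states on the data linearly. Spectral pruning with these coordinates and no regularization is exact, by induction on $t$. Thus $m_0\le kT$.

Appending a copy of the previous hidden state delays the output by one step, so $m_{\ell+1}\le2m_\ell$. The remaining upper bounds follow from Theorem 4.1 and Proposition 4.3. The additive term $kd$ in Theorem 4.1 is absorbed when $T\ge k$, and the additive term $d$ is absorbed when $d\le kT$. In the opposite cases, $kT$ is smaller than the corresponding square-root term.

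### C.2 The hard example

Fix $\ell$, and put $p=\lfloor d/2\rfloor$ and $N_0=kTp$. Let $L\ge(dT)^{\kappa}$ be an integer, where $\kappa$ is sufficiently large in terms of $\ell$. We only consider widths $s\le kT$. Since $dT\ge8$, we may assume that $L$ exceeds each of the finitely many fixed polynomials in $k,d,T,s$ that occur below.

**The network.** A *code* is a family of vectors $b_{ti},c_{ti}\in[L]^p$, indexed by $(t,i)\in[T]\times[k]$. We call their entries *digits*. With $\mathbf e_i$ the coordinate vectors of $\mathbb R^k$, put
$$\bar b_{ti}=(t\mathbf e_i,\,b_{ti}),\qquad \bar c_{ti}=(\mathbf e_i,\,c_{ti}).$$
Inputs have the form $(u,v,\tau_1,\tau_2)\in\mathbb R^{k+p}\times\mathbb R^k\times\mathbb R^2$. Their dimension is $2k+p+2\le d$. The trained network has one node for each $(t,i)$, with value
$$\sigma\big(\bar b_{ti}\cdot u-v_i-L^{14}(\tau_2-2t\tau_1+t^2)\big)$$
and output vector $\bar c_{ti}$.

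For $\xi=(u,w)\in\mathbb R^{k+p}\times\mathbb R^k$, let $X_t(\xi)$ be the input sequence with
$$x_t=(u,v,t,t^2),\quad v_i=\bar b_{ti}\cdot u-w_i,\qquad x_{t'}=(0,0,t',t'^2)\quad(t'\ne t).$$
Suppose $\|\xi\|_\infty\le2L^{10}$. Then the penalty term ensures that at each time $t'$, only the $k$ nodes $(t',i)$ can be nonzero. In particular,
$$\widehat f_t(X_t(\xi))=\sum_{i=1}^k\bar c_{ti}\,\sigma(w_i).\tag{C.1}$$

**The data.** Let $Q=L^2$. A *seed* is a triple $(u,w,\rho)\in[Q^5]^{k+p}\times[Q^3]^k\times[Q]$. It has $2k+1$ *base points*: the point $\xi^0=(u,w)$, and the points $\xi^{i\pm}$ obtained by replacing $w_i$ with $\pm\rho$. Its *probes* are the base points and their translates by a coordinate vector.

The data consist of $X_t(\xi)$ for all seeds, all $t$ and all probes $\xi$, counted with multiplicity. Each seed contributes $n_0=T(2k+1)(2k+p+1)$ sequences. Assumption 4.2(i) holds by the preceding paragraph.

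**Normalization.** All inputs, weight matrices and biases have Euclidean or Frobenius norm at most $\Gamma=L^{17}$. Divide the inputs, $\widehat W^i$ and $\widehat W^o$ by $\Gamma$, and divide $\widehat b^{hi}$ by $\Gamma^2$. Then Assumption 4.2(ii) holds, and the outputs are divided by $\Gamma^3$.

A compressed RNN with error at most $L^{-54}$ for the normalized example rescales to one of the same width with
$$E_\ell\le L^{-3}\tag{C.2}$$
for the unnormalized example. We work with the latter from now on.

### C.3 Local structure of a compressed RNN

Let $f^\sharp$ have width $s\le kT$ and weight matrices $W^i,W^h,W^o$, and suppose that it satisfies (C.2). Put $F_t(\xi)=f^\sharp_{t+\ell}(X_t(\xi))$.

Only $x_t$ depends on $\xi$, so $F_t$ is a feedforward ReLU network with $\ell+1$ layers of width $s$. Its *pattern* at $\xi$ records which preactivations are positive. On a set where the pattern is constant, $F_t$ is an affine function of $x_t$ with matrix
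$$G=W^oD_\ell W^h\cdots D_1W^hD_0W^i,\tag{C.3}$$
where the diagonal $0/1$ matrices $D_j$ encode the pattern.

The *cross* of a base point is a union of closed segments centered at that point, one in each coordinate direction. Their radii are $Q^4$ in the $u$-directions and $Q^2$ in the $w$-directions, except that the radius in direction $w_i$ at $\xi^{i\pm}$ is $1$.

**Lemma C.1.** *There is a seed such that, for every $t$:*

*(a) at every probe, each coordinate of $F_t$ is within $L^{-2}$ of (C.1);*

*(b) the pattern of $F_t$ is constant on the cross of each base point.*

*Proof.* Choose the seed uniformly. The total squared error on its sequences has mean at most $n_0TL^{-6}$. By Markov's inequality, (a) fails with probability at most $n_0T/L^2<1/2$.

Now restrict $F_t$ to a line. On an interval where the patterns of the earlier layers are constant, each preactivation of the next layer is affine. That layer therefore splits the interval into at most $s+1$ parts. Hence the full pattern is constant between consecutive members of a set of at most $(s+1)^{\ell+1}$ breakpoints.

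Given the other coordinates of a base point, a coordinate of radius $R$ is uniform on $QR$ consecutive integers. Each breakpoint is within distance $R$ of at most $3R$ integers. The corresponding segment thus contains a breakpoint with probability at most $3(s+1)^{\ell+1}/Q$. There are at most $n_0$ choices of time, base point and coordinate, so (b) fails with probability less than $1/2$. ∎

Fix such a seed. Taking differences along the unit segments shows that, at each base point, the partial derivatives of $F_t$ are entrywise within $2L^{-2}$ of those of (C.1). In particular,
$$\big\|\partial_{w_i}F_t(\xi^{i+})-\partial_{w_i}F_t(\xi^{i-})-\bar c_{ti}\big\|_\infty\le4L^{-2}.\tag{C.4}$$

Let $\phi$ be a scalar affine function of $x_t$. Write $g_j$ for its coefficient of $u_j$ and $g'_i$ for its coefficient of $v_i$. Regarded as a function of $\xi$, it satisfies
$$\partial_{w_i}\phi=-g_i',\qquad g_j=\partial_{u_j}\phi+\sum_{i=1}^k(\bar b_{ti})_j\,\partial_{w_i}\phi .\tag{C.5}$$

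**Lemma C.2.** *(a) Suppose that $1[\phi>0]$ is constant on the cross of $\xi^{i+}$ and takes the other value at $\xi^{i-}$. Then $g_i'\ne0$, the index $i$ is the unique maximizer of $|g'_{i'}|$ over $i'$, and*
$$|-g_j/g_i'-(\bar b_{ti})_j|\le1/4\quad\text{for all }j.$$

*(b) Suppose that $1[\phi>0]$ is constant on the cross of $\xi^0$ and takes the other value at some $\xi^{i+}$. Then $g'\ne0$, and $|-g_j/g_j'-t|\le1/4$ for any $j\in[k]$ maximizing $|g_j'|$.*

*Proof.* If $1[\phi>0]$ is constant on a segment with center $\xi$ and radius $R$, then the derivative of $\phi$ along the segment has absolute value at most $|\phi(\xi)|/R$.

(a) The change of sign gives $g_i'\neq0$ and
$$|\phi(\xi^{i+})|\le|\phi(\xi^{i+})-\phi(\xi^{i-})|\le2Q|g_i'|.$$
Every direction other than $w_i$ has radius at least $Q^2$. So every partial derivative other than $\partial_{w_i}\phi$ has absolute value at most $2|g_i'|/Q$. This proves the claim about the maximizer. By (C.5), it also gives
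$$|g_j+(\bar b_{ti})_jg_i'|\le2kL|g_i'|/Q\le|g_i'|/4 .$$

(b) In the same way, $g_i'\ne0$ and $|\phi(\xi^0)|\le Q^3|g_i'|$. Hence $|\partial_{u_j}\phi|\le\|g'\|_\infty/Q$. For $j\le k$, (C.5) gives $\partial_{u_j}\phi=g_j+tg_j'$, and the claim follows. ∎

For a node in the first layer, $(g,g')$ is part of a row of $W^i$ and does not depend on $t$. Since $(\bar b_{ti})_i=t$, Lemma C.2 has two consequences.

- **(F1)** Each first-layer node changes its pattern between $\xi^{i+}$ and $\xi^{i-}$ for at most one pair $(t,i)$.
- **(F2)** For each first-layer node, there is at most one $t$ at which its pattern at some $\xi^{i+}$ differs from its pattern at $\xi^0$.

### C.4 A counting lemma

Warren's theorem [14] states that $M\ge P$ polynomials of degree at most $\Delta$ in $P$ real variables attain at most $(4e\Delta M/P)^P$ sign vectors in $\{-1,1\}^M$.

**Lemma C.3.** *Fix $N\le N_0$ digit positions. For each position, fix a ratio $\varphi_j/\psi_j$ of polynomials of degree at most $\ell+2$ in the same $P\ge1$ real variables. Consider the codes for which some real point brings all $N$ ratios within $1/4$ of the corresponding digits. These form a fraction at most $L^{2P-N}$ of all codes.*

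*Proof.* At such a point, the $NL$ polynomials
$$\big(\varphi_j-(a+\tfrac12)\psi_j\big)\psi_j,\qquad j\in[N],\ a\in[L],$$
are nonzero, and their signs determine the $N$ digits. If $NL\ge P$, Warren's theorem gives at most $(8e(\ell+2)NL)^P\le L^{2P}$ sign vectors. Otherwise there are at most $2^P$. ∎

### C.5 Delay zero

By (C.4), the derivatives at $\xi^{i+}$ and $\xi^{i-}$ differ for every pair $(t,i)$. So some node changes its pattern between these two points. There is only one layer, and (F1) gives $s\ge kT$. This holds for every code.

### C.6 Delay at least two

Near $\xi^0$, the $i$-th coordinate of (C.1) equals $w_i$ for $i\le k$. Apply (C.5) to the $i$-th coordinate of $F_t$. The matrix $G$ at $\xi^0$ then satisfies
$$|G_{ij}-(\bar b_{ti})_j|\le2L^{-2}(1+kL)\le1/4\qquad(i\le k,\ j\le k+p).$$

There are at most $2^{(\ell+1)sT}$ choices for the patterns of $F_1,\dots,F_T$ at $\xi^0$. Once these are fixed, (C.3) approximates all $N_0$ digits of the vectors $b_{ti}$ by polynomials of degree at most $\ell+2$ in at most $s^2+2sd$ weights. By Lemma C.3, the fraction of codes that admit a compressed RNN of width $s$ satisfying (C.2) is at most
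$$2^{(\ell+1)sT}\,L^{2s^2+4sd-N_0}.$$
This is less than one if $s\le c\min\{kT,\sqrt{dkT},kd\log L\}$ and $c=c(\ell)>0$ is small enough. So some code requires a larger width.

### C.7 Delay one

Suppose that
$$s\le c\min\{kT,\ d\sqrt{kT},\ kd\log L\},\tag{C.6}$$
where $c\le1/32$ is a small absolute constant. Let $D_{ti}$ be the first-layer pattern of $F_t$ at $\xi^{i+}$. Call $(t,i)$ *regular* if the first-layer pattern at $\xi^{i-}$ is the same. By (F1), at least $kT-s\ge kT/2$ pairs are regular.

For a regular pair, let $\Lambda_{ti}\subset[s]$ be the set of second-layer nodes whose patterns differ at $\xi^{i+}$ and $\xi^{i-}$. We have two further facts.

- **(F3)** The vector $\bar c_{ti}$ is entrywise within $1/4$ of a linear combination of the columns $W^o_{:,l}$ with $l\in\Lambda_{ti}$.
- **(F4)** For every $l\in\Lambda_{ti}$, each digit of $b_{ti}$ is within $1/4$ of minus the ratio of two specified entries of $W^h_{l,:}D_{ti}W^i$.

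To see (F3), note that the matrices (C.3) at the two points differ by $W^o(D_1^+-D_1^-)W^hD_{ti}W^i$, where $D_1^\pm$ are the second-layer patterns. Then apply (C.4). To see (F4), note that on both crosses the preactivation of node $l$ is given by the same affine function of $x_t$, with coefficient vector $W^h_{l,:}D_{ti}W^i$. Then apply Lemma C.2(a).

At least one of the following two cases occurs. We bound the fraction of codes for which each is possible.

**Case 1: at least $kT/4$ regular pairs have $|\Lambda_{ti}|\le p/12$.** Fix the set of these pairs, in at most $2^{kT}$ ways, and let $n'\ge kT/4$ be its size. Put $q=\lfloor p/12\rfloor$. For each pair, fix a list of $q$ nodes containing $\Lambda_{ti}$, with repetitions allowed. There are at most $s^{qn'}\le L^{qn'}$ choices of lists.

By (F3), the $pn'$ digits of the corresponding vectors $c_{ti}$ are approximated by quadratic polynomials in $sp+qn'$ variables. These variables are the last $p$ rows of $W^o$ and the coefficients of the linear combinations. We have
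$$qn'+2(sp+qn')-pn'\le2sp-\tfrac34pn'\le-N_0/8 .$$
By Lemma C.3, the fraction of codes is at most $2^{kT}L^{-N_0/8}<1/2$.

**Case 2: at least $kT/4$ regular pairs have $|\Lambda_{ti}|>p/12$.** Then $s>p/12$, so $q=\lceil12s/p\rceil\le24s/p$. A list of $q$ independent uniform nodes misses any given one of these sets with probability at most $1/e$. Hence some list of $q$ nodes meets $\Lambda_{ti}$ for at least $kT/8$ pairs.

By (F4), at least $N_0/8$ digits are then approximated by ratios of quadratic polynomials in the entries of $W^i$ and of only $q$ rows of $W^h$. The number of real variables is at most $sd+24s^2/p$.

To specify these ratios, we need two pieces of discrete information. First, for each pair we name one of the $q$ rows, or none, in at most $(q+1)^{kT}$ ways. Second, we need the patterns $D_{ti}$. By (F2), they are determined by the first-layer patterns at $\xi^0$ together with one time and $k$ bits for each node. This gives at most $2^{sT}(T2^k)^s\le2^{s(2T+k)}$ choices.

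By Lemma C.3, the fraction of codes is at most
$$(q+1)^{kT}\cdot2^{s(2T+k)}\cdot L^{2sd+48s^2/p}\cdot L^{-N_0/8}.\tag{C.7}$$
The first factor is at most $L^{N_0/32}$, because $L\ge(q+1)^{32}$. Since $k\le p$ and $d\le3p$, condition (C.6) gives
$$sT\le3cN_0\log L,\qquad sk\le cN_0,\qquad sd\le3cN_0,\qquad s^2/p\le9c^2N_0 .$$
For small $c$, the second and third factors are therefore also at most $L^{N_0/32}$ each. Thus (C.7) is at most $L^{-N_0/32}<1/2$.

The two cases together cover less than all codes. So some code admits no compressed RNN satisfying both (C.2) and (C.6).

### C.8 Conclusion

For $\eta>0$, take $L=\lfloor\eta^{-1/54}\rfloor$. If $\kappa_\ell$ is large enough, then $L\ge(dT)^\kappa$ and $\log L\asymp\log(1/\eta)$. For $\eta=0$, take any admissible $L$ with $\log L\ge T$. In both cases $\eta\le L^{-54}$, so Sections C.5–C.7 give the three lower bounds. ∎

## D Proof of Proposition 4.5

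Let $q=\lfloor k/3\rfloor$. The data are all sequences $x_t=(\beta_t,t,t^2)$ with $\beta\in\{0,1\}^T$, and we set $\beta_t=0$ for $t\le0$. A chain of $2q$ nodes with weights $1/4$ holds $4^{-j-1}\beta_{t-j}$ at time $t$, for $0\le j<2q$.

Given an array $\theta\in[0,1]^{T\times q\times q}$, add one node for each $(\tau,i)\in[T]\times[q]$. Its value at time $t$ is
$$\sigma\Big(\alpha\Big[\sum_{j=1}^q\theta_{\tau ij}\beta_{t-j}-q(1-\beta_{t-q-i})-q(t-\tau)^2\Big]\Big).$$
The bracket is affine in $x_t$ and in the previous state of the chain. The output is $\alpha$ times the sum of these nodes.

Only the added nodes with $\tau=t$ can be nonzero at time $t$, so $\operatorname{rank}\widehat\Sigma_t\le3q\le k$. Choose $\alpha>0$ small, and multiply the inputs and biases by a common small positive constant. Then Assumption 4.2 holds for all $\theta$ simultaneously.

Fix $t>2q$ and $i,j\in[q]$. On the sequence whose only nonzero bits are $\beta_{t-j}$ and $\beta_{t-q-i}$, the output at time $t$ is a fixed positive multiple of $\theta_{tij}$. As $\theta$ varies, these outputs fill a cube of dimension $q^2(T-2q)$.

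For any delay, the corresponding outputs of an RNN of width $s$ are a locally Lipschitz function of its $s^2+5s+1$ parameters. Such a function cannot increase Hausdorff dimension. Lossless compression for every $\theta$ therefore requires
$$s^2+5s+1\ge q^2(T-2q).$$
Since $q\ge k/5$ and $T-2q\ge2T/3$, we conclude that $s\ge ck\sqrt T$. ∎
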